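# The Limit of Linearized Methods for Sparse Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized alternating direction methods access the constraint matrix only through matrix-vector products. We ask when any such method can recover a sparse signal from $m$ Gaussian measurements. For signals with independent, identically distributed entries and a fixed positive noise level, we prove that $\Omega(m)$ adaptive products are needed to pass any error level at which the state evolution of Bayes-optimal message passing is strictly blocked. The bound is unconditional and allows unlimited computation between products. Earlier bounds of this precision covered a constant number of Lipschitz iterations.

We then treat noiseless recovery of about $k$ nonzero entries among $n$, where $k\to\infty$, $k/n\to0$ and the amplitude law $\pi$ has a density. There is a sharp transition at $m=2\kappa_\pi k\log(n/k)$, with $\kappa_\pi$ explicit. Below it, every method needs $(1-o(1))k$ products, which is as many as exhaustive search uses. Above it, the linearized alternating direction method with penalization (LADMP), run with a constant step and inner loops of fixed length, reaches accuracy $\varepsilon$ with $O(\log(k/\varepsilon))$ products.

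## 1 Introduction

Splitting methods are widely applied to nonconvex and nonsmooth models in signal processing and machine learning, and they often return much better solutions than their theory promises. A basic example is signal representation,

$$\min_{x\in\mathbb R^n}\|x\|_0,\quad\text{s.t. } Ax=\mathbf c, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Wang et al. (2016) proposed LADMP for general linearly constrained problems and studied its convergence to KKT points. Later analyses of nonconvex splitting also concern stationarity (Yuan 2025; Lin et al. 2026). For (1), however, every feasible point is a KKT point with multiplier zero. The experiments of Wang et al. show something stronger: for Gaussian $A$, LADMP finds the sparse signal itself. This raises two questions. When does it do so, and could another penalty, splitting or multiplier rule do better?

Many particular methods have been analyzed. For $k\ll n$ nonzero entries, $\ell_1$ minimization needs about $2k\log(n/k)$ measurements (Donoho and Tanner 2009). Greedy methods benefit from unequal amplitudes (Fletcher, Rangan, and Goyal 2012; Wen, Zhang, and Yu 2020). Hard thresholding with continuation converges under coherence conditions (Jiao, Jin, and Lu 2017). Approximate message passing (AMP) follows a scalar recursion called state evolution (Bayati and Montanari 2011; Takeuchi 2024). With the Bayes denoiser, this recursion can stall although the data determine the signal. The resulting "hard phase" is widely believed to obstruct efficient algorithms (Krzakala et al. 2012).

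Less is known about lower bounds. There is evidence from overlap gaps (Gamarnik and Zadik 2022) and low-degree polynomials (Bandeira et al. 2022). The closest results are those of Celentano, Montanari, and Wu (2020) and Montanari and Wu (2024). They prove that Bayes AMP is optimal among first-order methods with Lipschitz updates, when the number of iterations stays fixed as the dimension grows. This excludes continuation schemes and inner loops whose total length grows with $n$. Lower bounds for arbitrary adaptive products are known for eigenvector and least squares problems (Simchowitz, El Alaoui, and Recht 2018; Braverman et al. 2020), but they do not locate the sparse recovery threshold.

In this paper we answer both questions for Gaussian matrices.

1. For an arbitrary signal law and positive noise, we reduce recovery by adaptive products to Gaussian denoising (Theorem 2). For i.i.d. entries, state evolution then remains a barrier for a number of products proportional to $m$ (Theorem 5). This order is optimal, since $m$ products reveal all of $A$.
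2. Without noise, the barrier persists for $\min\{\Omega(m),(1-o(1))k\}$ products, provided the amplitudes have a density (Theorems 4 and 5).
3. Without noise and for $k\to\infty$, $k/n\to0$, LADMP with fixed inner loops attains the resulting threshold without knowing $k$ or the amplitude law (Theorem 9 and Corollary 10).

The lower bounds count products. They do not bound the running time of algorithms that read the whole matrix.

## 2 Preliminaries

### 2.1 Linearized Methods

A *linearized method with $Q$ products* receives $\mathbf c$, makes at most $Q$ queries of the form $v\mapsto Av$ or $u\mapsto A^\top u$, and returns $\hat x$. The queries and the output are arbitrary Borel functions of the earlier answers, of $\mathbf c$, and of a random seed. The method may know the signal law and the noise level.

The class contains linearized ADM and proximal gradient methods with any regularizer, as well as AMP and learned iterations. It also contains greedy pursuits, since fetching a column costs one product.

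### 2.2 Notations and Assumptions

The entries of $A$ are independent $N(0,1/m)$, and

$$\mathbf c=Ax^*+\sigma e/\sqrt m,\qquad e\sim N(0,I_m),\quad 0\le\sigma\le1,$$

with $A,x^*,e$ independent. We write $P_V$ and $P_V^\perp$ for the orthogonal projections onto $V$ and $V^\perp$. Norms are Euclidean or operator norms, and "w.h.p." means with probability tending to one.

In the *i.i.d. model*, $x_i^*=X_i/\sqrt k$, where the $X_i$ are independent with law $(1-k/n)\delta_0+(k/n)\pi$. The law $\pi$ is fixed, and $\xi\sim\pi$ has $\mathbb E\xi^2=1$. Put $L=\log(n/k)$. We consider two regimes, with $0<\alpha<\infty$:

- **(P)** $k=\rho n$ with $\rho\in(0,1]$ fixed, and $m/k\to\alpha$.
- **(S)** $k\to\infty$, $k/n\to0$, and $m/(2kL)\to\alpha$.

We use three known facts.

- **F1** (Davidson and Szarek 2001). For $j\le m$, the singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt m\pm(\sqrt j+t)$ with probability at least $1-2e^{-t^2/2}$.
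- **F2** (Gaussian conditioning; see Bayati and Montanari 2011). Suppose a standard Gaussian matrix $G$ is queried adaptively, on the left along a space $U$ and on the right along $W$. Given the answers, $P_U^\perp GP_W^\perp$ has the law of $P_U^\perp G'P_W^\perp$ for a fresh copy $G'$. This follows by induction from the independence of orthogonal Gaussian components.
- **F3** (Rudelson and Vershynin 2015). If a vector has independent coordinates with densities at most $K$, its projection on a $d$-dimensional subspace has density at most $(CK)^d$, with $C$ absolute.

## 3 A Lower Bound for All Linearized Methods

In this section we write $x=x^*$, $G=\sqrt mA$ and $y=\sqrt m\,\mathbf c=Gx+\sigma e$.

The proof has two parts. First, we show that each product acts as a Gaussian observation of $x$, up to a few scalars that depend on $x$, and we bound the total signal-to-noise ratio. This is a finite-sample counterpart of the orthogonalization argument of Montanari and Wu (2024). Second, we round those scalars and take a union bound over their $e^{O(Q)}$ possible values. This step is what allows $Q$ to be proportional to $m$.

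### 3.1 What a Product Reveals

Assume $\sigma>0$. Fixing the seed makes the method deterministic. After Gram–Schmidt, each step $t\le Q$ is of one of three kinds:

- a *left* step asks for $G^\top u_t$, with $u_t$ a unit vector orthogonal to $U_{t-1}$;
- a *right* step asks for $Gv_t$, with $v_t$ a unit vector orthogonal to $V_{t-1}$;
- an idle step asks for nothing.

Here $U_t=\mathrm{span}(u_1,\dots,u_t)$ and $V_t=\mathrm{span}(v_1,\dots,v_t)$, and unused vectors are zero. We append the output as an unanswered right query, so that $\hat x\in V_{Q+1}$.

The *innovation* of a step is $P_{V_{t-1}}^\perp G^\top u_t$ or $P_{U_{t-1}}^\perp Gv_t$. The rest of the answer follows from earlier answers. The innovation of step $0$ is $y$, and the *transcript* is the list of innovations. Define

$$x_t^\perp=P_{V_t}^\perp x,\quad S_t=\|x_t^\perp\|^2+\sigma^2,\quad b_t=\langle v_t,x\rangle,\quad r_t=y-\sum_{s\le t}b_sGv_s,\quad a_t=\frac{\langle u_t,r_{t-1}\rangle}{S_{t-1}}.$$

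**Lemma 1.** *Given $x$, we have $y\sim N(0,S_0I)$, and the following assertions hold.*

*1. (Conditional Laws) Given $x$ and the past, the innovation of a left step and of a right step has the respective law*

$$N\Big(a_tx_{t-1}^\perp,\ P_{V_{t-1}}^\perp-\frac{x_{t-1}^\perp (x_{t-1}^\perp)^\top}{S_{t-1}}\Big),\qquad N\Big(\frac{b_t}{S_{t-1}}P_{U_{t-1}}^\perp r_{t-1},\ \frac{S_t}{S_{t-1}}P_{U_{t-1}}^\perp\Big). \tag{2}$$

*2. (Total Signal-to-Noise Ratio) Let $0<\eta\le1/4$ and $Q+1\le\eta^2m/20$. With probability at least $1-3e^{-\eta^2m/4}$, for all $t\le Q$,*

$$\sum_{s\le t}a_s^2\le\frac{(1+4\eta)^2m}{S_t},\qquad \|P_{U_t}^\perp GP_{V_t}\|\le2\sqrt m,\qquad \|P_{U_t}^\perp r_t\|\le2\sqrt{mS_t}. \tag{3}$$

**Proof.** Condition on $x$. Put $\tilde G=[G,e]$ and $\tilde x=(x,\sigma)$, and regard $y=\tilde G\tilde x$ as an initial right query. A left answer determines all of $\tilde G^\top u_t$, because $\sigma\langle e,u_t\rangle=\langle y-Gx,u_t\rangle$. Thus F2 applies to $\tilde G$ with $W_t=\mathrm{span}(\tilde x,V_t)$.

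The vector $\tilde x_t=(x_t^\perp,\sigma)$ spans $W_t\ominus V_t$, has squared norm $S_t$, and satisfies $\tilde G\tilde x_t=r_t$. Therefore

$$P_{V_{t-1}}^\perp\tilde G^\top u_t=a_t\tilde x_{t-1}+P_{W_{t-1}}^\perp\tilde G^\top u_t,\qquad v_t=\frac{b_t}{S_{t-1}}\tilde x_{t-1}+P_{W_{t-1}}^\perp v_t.$$

At a right step, $\|P_{W_{t-1}}^\perp v_t\|^2=S_t/S_{t-1}$. Now F2 gives (2).

At step $0$ and at right steps, let $w_t$ be a unit vector spanning $W_t\ominus W_{t-1}$, where $W_{-1}=\{0\}$. Set

$$h_t=P_{U_t}^\perp\tilde Gw_t+P_{U_t}h_t',$$

where the $h_t'$ are auxiliary independent standard Gaussian vectors. At other steps set $w_t=0$ and $h_t=h_t'$. By F2, each $h_t$ is standard Gaussian and independent of the past. By F1, the matrix $H=[h_0,\dots,h_Q]$ has norm at most $(1+2\eta)\sqrt m$, except with probability $2e^{-\eta^2m/2}$. For $s\le t$ with $w_s\neq0$ we have $P_{U_t}^\perp\tilde Gw_s=P_{U_t}^\perp h_s$. Hence $\|P_{U_t}^\perp\tilde GP_{W_t}\|\le\|H\|$, which gives the last two bounds in (3).

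The vector $\tilde x_t/S_t$ is the only element of $W_t$ that is orthogonal to $V_t$ and has inner product $1$ with $\tilde x$. Its projection on $W_{t-1}$ is therefore $\tilde x_{t-1}/S_{t-1}$. So there is one sequence $(d_s)$, vanishing where $w_s=0$, such that

$$\tilde x_t/S_t=\sum_{s\le t}d_sw_s,\qquad\sum_{s\le t}d_s^2=1/S_t.$$

Since $u_i\perp U_s$ for $s<i$, we obtain, for $i\le t$,

$$a_i=\sum_{s<i}d_s\langle u_i,h_s\rangle=\Big\langle u_i,\sum_{s\le t}d_sh_s\Big\rangle-\sum_{s\le t}B_{is}d_s,\qquad B_{is}=\langle u_i,h_s\rangle\mathbf 1_{i\le s}.$$

Hence $\sum_{i\le t}a_i^2\le(\|H\|+\|B\|)^2/S_t$.

For fixed unit vectors $f,f'$,

$$f^\top Bf'=\sum_sf_s'\Big\langle\sum_{i\le s}f_iu_i,\ h_s\Big\rangle .$$

The inner sum has norm at most one and is determined before $h_s$. So $f^\top Bf'$ is subgaussian with variance proxy one. Taking $1/4$-nets of both spheres gives $\mathbb P(\|B\|>2\eta\sqrt m)\le9^{2(Q+1)}e^{-\eta^2m/2}\le e^{-\eta^2m/4}$. This proves (3). ∎

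### 3.2 Main Theorem

Let $\mathcal X$ be a Borel subset of $\{\|x\|\le2\}$, and let $D,\epsilon,\gamma\in(0,1]$. Consider the denoising observation

$$Z=x+\sqrt{(D+\sigma^2)/m}\;g,\qquad g\sim N(0,I_n).$$

Our hypothesis says that $Z$ is too noisy to reduce the error to $D$:

$$\mathbb P\big(x\in\mathcal X,\ \|x-f(Z)\|^2\le D+\epsilon\big)\le e^{-\gamma m}\quad\text{for every Borel } f. \tag{H}$$

It extends to randomized $f$ by averaging. Consequently it remains true if the noise in $Z$ is increased.

**Theorem 2.** *There is $c_1=c_1(D,\epsilon,\gamma)>0$ with the following property. Let $m\ge1/c_1$ and $0<\sigma\le1$, and let $x$ have any law on $\mathbb R^n$ satisfying (H). Then every linearized method with $Q\le c_1m/\log(2/\sigma)$ products satisfies*

$$\mathbb P\big(x\in\mathcal X,\ \mathrm{dist}(x,V_{Q+1})^2\le D+\epsilon/2\big)\le e^{-c_1m}.$$

*In particular, the same bound holds with $\|x-\hat x\|$ in place of the distance.*

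**Proof.** Put $D_1=D+\epsilon/2$. Constants $C$ depend only on $D$ and $\epsilon$. We choose $\eta$ small in terms of $D,\epsilon,\gamma$, and then $c_1$ small.

Taking $f=0$ in (H) bounds the probability that $x\in\mathcal X$ and $\|x\|^2\le D_1$. It remains to bound, for each $0\le j\le Q$, the probability of

$$\mathcal E_j=\{x\in\mathcal X,\ \|x_j^\perp\|^2>D_1\ge\|x_{j+1}^\perp\|^2\}.$$

This event depends only on $x$ and the transcript through step $j$. On it, $D_1+\sigma^2\le S_t\le5$ for $t\le j$.

*Step 1: rounding.* Put $b_t'=b_t/S_{t-1}$, $\lambda_t=\log(S_t/S_{t-1})$ and $\lambda_0=\log S_0$. Round the numbers $a_t/\sqrt m,\ b_t,\ b_t',\ \lambda_t$ for $t\le j$ toward zero, to multiples of $\Delta=\eta/\sqrt{Q+1}$. This defines a *code* $(\bar a,\bar b,\bar b',\bar\lambda)$. Its entries at step $t$ are determined by $x$ and the transcript before step $t$.

On $\mathcal E_j$ and (3), for small $\eta$,

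$$\|\bar a\|^2\le\frac m{D+\sigma^2},\qquad\|\bar b\|+\|\bar b'\|+\|\bar\lambda\|\le C. \tag{4}$$

For $\bar\lambda$ we used $\sum_{t\ge1}|\lambda_t|=\log(S_0/S_j)$. Let $\Omega$ be the set of codes satisfying (4). Counting lattice points by volume gives $|\Omega|\le(C/\eta)^{4(Q+1)}$.

*Step 2: a fixed code gives a denoising problem.* For a deterministic $\omega\in\Omega$, let $R_\omega$ be the following law of $x$ and the transcript. Draw $x$ from its prior and $y\sim N(0,e^{\bar\lambda_0}I)$. Then run the method with (2) replaced by

$$N\big(\bar a_tx_{t-1}^\perp,\ P_{V_{t-1}}^\perp\big),\qquad N\big(\bar b_t'P_{U_{t-1}}^\perp\bar r_{t-1},\ e^{\bar\lambda_t}P_{U_{t-1}}^\perp\big). \tag{5}$$

Here $\bar r_t=y-\sum_{s\le t}\bar b_sGv_s$, where $Gv_s$ denotes the answer reconstructed from the transcript.

Right steps now make no use of $x$. Left innovations can be generated by projecting $Y_t=\bar a_tx+g_t$, with independent standard Gaussian $g_t$. These vectors can in turn be generated from $Z$. To do so, add to $(\bar a_tZ)_t$ independent Gaussian noise with covariance

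$$\Big(I-\frac{D+\sigma^2}m\bar a\bar a^\top\Big)\otimes I_n,$$

which is positive semidefinite by (4). Under $R_\omega$, the space $V_{j+1}$ is thus a randomized function of $Z$.

Take a $\sqrt{\epsilon/2}$-net of the ball of radius $2$ in $V_{j+1}$, with at most $C^{Q+1}$ points. On $\mathcal E_j$, one of these points has squared distance at most $D+\epsilon$ from $x$. By (H),

$$R_\omega(\mathcal E_j)\le C^{Q+1}e^{-\gamma m}. \tag{6}$$

*Step 3: the cost of rounding.* Let $p_t$ be the true conditional density of innovation $t$, and let $\bar p_t$ be its replacement from Step 2, evaluated with the actual code. Both are densities on the same subspace. Put

$$\Lambda=\prod_{t\le j}\frac{p_t}{\bar p_t},\qquad\chi_t=\int\frac{p_t^2}{\bar p_t}.$$

Successive conditioning gives $\mathbb E[\Lambda/\prod_t\chi_t]=1$. For $p=N(\mu,s^2)$ and $\bar p=N(0,1)$ with $s^2<2$,

$$\int\frac{p^2}{\bar p}=\frac{\exp(\mu^2/(2-s^2))}{\sqrt{s^2(2-s^2)}}. \tag{7}$$

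We apply (7) on $\mathcal E_j$ and (3). At a left step the two laws differ only along $x_{t-1}^\perp$, where $s^2=\sigma^2/S_{t-1}$. Thus $\log\chi_t\le\log(3/\sigma)+4m\Delta^2$.

At step $0$ and at right steps, $|\log s^2|\le\Delta$ in at most $m$ directions. This contributes at most $Cm\Delta^2$ to $\log\chi_t$. At a right step we also have $e^{-\bar\lambda_t}\le C$, and the means differ by at most

$$\Delta\|P_{U_{t-1}}^\perp r_{t-1}\|+|b_t'|\,\|P_{U_{t-1}}^\perp GP_{V_{t-1}}\|\,\|b-\bar b\|\le C\sqrt m\,(\Delta+\eta|b_t|).$$

Since $\sum b_t^2\le4$, our choice of constants gives

$$\sum_{t\le j}\log\chi_t\le Q\log(3/\sigma)+C\eta^2m\le\gamma m/8.$$

By Markov's inequality, the part of $\mathcal E_j$ on which (3) holds and $\Lambda>e^{\gamma m/4}$ has probability at most $e^{-\gamma m/8}$.

*Step 4: summation over codes.* Where the actual code equals $\omega$, the product $\prod_t\bar p_t$ is the density of the transcript given $x$ under $R_\omega$. Therefore

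$$\mathbb P(\mathcal E_j)\le3e^{-\eta^2m/4}+e^{-\gamma m/8}+e^{\gamma m/4}\sum_{\omega\in\Omega}R_\omega(\mathcal E_j).$$

By (6), the last term is at most $e^{-\gamma m/2}$ when $c_1$ is small. Summing over $j$ and decreasing $c_1$ completes the proof. ∎

**Remark 3.** Some dependence on $\sigma$ is necessary. If $x$ takes finitely many values and $\sigma=0$, one row of $A$ identifies it almost surely. We show next that continuous amplitudes can take the place of noise.

### 3.3 Extension to the Noiseless Problem

**Theorem 4.** *Consider the i.i.d. model with $\sigma=0$ and $k,m\to\infty$, and suppose that $\pi$ has a density. Assume that (H) holds with fixed $D,\epsilon,\gamma$ and that $\mathbb P(x\in\mathcal X)\to1$. For each $\vartheta\in(0,1)$ there is $c_2>0$ such that every linearized method with*

$$Q\le\min\{c_2m,\ (1-\vartheta)k\}$$

*products has $\|\hat x-x\|^2>D$ w.h.p.*

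**Proof.** Let $c_1$ and $D_1$ be as above. Fix a small $\delta>0$, depending only on $D,\epsilon,\gamma$, with $\sqrt D+2\delta\le\sqrt{D_1}$.

*Step 1: arbitrarily small noise.* By Lusin's theorem, each of the finitely many maps defining the method, including the choice of query type, is continuous on a compact set. We can choose these sets so that the noiseless run stays in all of them with probability $1-o(1)$. Precompose each map with a Borel nearest-point map onto its compact set. The new maps are continuous at every point of these sets. On such runs, the new output at noise $\sigma$ therefore tends to the old noiseless output as $\sigma\downarrow0$.

It thus suffices to show that, for any method and any $\sigma=\sigma_n\in(0,\delta]$, we have $\|\hat x-x\|>\sqrt D+\delta$ w.h.p.

*Step 2: resampling the amplitudes.* Choose finitely many disjoint Borel cells in $\mathbb R\setminus\{0\}$, each with diameter at most $\delta/2$ and positive $\pi$-mass. Choose them so that their total mass exceeds $1-\vartheta/3$ and the density of $\pi$ is bounded on them.

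Let $J$ be the set of indices for which $X_i$ lies in a cell. Let $\mathcal L$ record the cell of $X_i$ for $i\in J$, and the value of $X_i$ otherwise. W.h.p., $(1-\vartheta/2)k\le|J|\le2k$. Given $\mathcal L$, the coordinates $x_i$ with $i\in J$ are independent, with densities at most $K\sqrt k$ for a constant $K$.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal L$. It has the same law as $x$. When $|J|\le2k$, every signal $z$ consistent with $\mathcal L$ satisfies $\|z-x'\|\le\delta$. Let $\mathcal E_j'$ be the event $\mathcal E_j$ with $x'$ in place of $x$. Since $x'\in\mathcal X$ and $\|x'\|^2>D_1$ w.h.p., it suffices to prove $\mathbb P(\bigcup_j\mathcal E_j')\to0$.

*Step 3: a regular event.* Write $U=U_j$, $V=V_j$ and $d=\dim U$. Let $\mathcal G_j$ be the event that $|J|\le2k$, that

$$\|y\|\le3\sqrt m,\qquad\|P_U^\perp GP_V\|\le2\sqrt m,\qquad\|P_U(y-Gx')\|\le3\delta\sqrt m,$$

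and that the vectors $(G^\top u_t)_J$ from the left steps $t\le j$ span a parallelepiped of $d$-volume at least $(\vartheta k/8)^{d/2}$. This event depends only on $\mathcal L$, $x'$ and the transcript through step $j$.

W.h.p. all the $\mathcal G_j$ hold. The norm bounds follow from (3) and from $y-Gx'=G(x-x')+\sigma e$. For the volume, consider the span of $x_J$, the earlier $(v_s)_J$ and the earlier $(G^\top u_s)_J$. It has dimension at most $Q$. By (2), the squared distance of $(G^\top u_t)_J$ from it is conditionally chi-squared with at least $|J|-Q\ge\vartheta k/2$ degrees of freedom. A union bound shows that all these squared distances exceed $\vartheta k/8$ w.h.p.

*Step 4: comparison with a fixed noise level.* As a reference measure for transcripts, give $y$ Lebesgue measure and make $G$ independent of it. Let $\varphi_v$ be the centered Gaussian density with covariance $vI$ on the relevant subspace. For a signal $z$, the transcript density is the conditional expectation of $\varphi_{\sigma^2}(y-Gz)$. By F2 it equals

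$$\ell_\sigma(z)=\varphi_{\sigma^2}\big(P_U(y-Gz)\big)\ \varphi_{\|P_V^\perp z\|^2+\sigma^2}\big(P_U^\perp(y-GP_Vz)\big).$$

Given $(\mathcal L,x')$, the true density is the average of $\ell_\sigma(z)$ over the law of $x$ given $\mathcal L$. We compare it with $\ell_{\sqrt\delta}(x')$ on $\mathcal E_j'\cap\mathcal G_j$.

In the second factors, the variances are at least $D$ and differ by $O(\delta)$. The arguments have norm $O(\sqrt m)$ and differ by $O(\delta\sqrt m)$. The ratio of these factors is therefore at most $e^{C\delta m}$, uniformly in $z$, with $C$ depending only on $D$.

By F3 and the volume bound, $P_UGz$ has density at most $(CK/\sqrt\vartheta)^d$ when the transcript is fixed and $z$ is random. This also bounds the average of the first factor of $\ell_\sigma(z)$, for every $\sigma$. The first factor of $\ell_{\sqrt\delta}(x')$ is at least $(2\pi)^{-d/2}e^{-5\delta m}$.

The density ratio is thus at most $e^{(C+5)\delta m}K_1^Q$ for a constant $K_1$. Choosing first $\delta$ and then $c_2$ makes it at most $e^{c_1m/2}$. We also take $c_2\le c_1/\log(2/\sqrt\delta)$. Theorem 2 then applies to the experiment with signal $x'$ and noise $\sqrt\delta$. In that experiment the disjoint events $\mathcal E_j'$ have total probability at most $e^{-c_1m}$. Hence $\sum_j\mathbb P(\mathcal E_j'\cap\mathcal G_j)\le e^{-c_1m/2}$. ∎

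### 3.4 The State Evolution Barrier

Write $v=(D+\sigma^2)/\alpha$ and let $g\sim N(0,1)$. Define

$$\Psi(D)=\begin{cases}\rho^{-1}\,\mathbb E\,\mathrm{Var}(X_1\mid X_1+\sqrt v\,g)&\text{in regime (P)},\\ \mathbb E[\xi^2\mathbf 1_{\xi^2<v}]&\text{in regime (S)}.\end{cases}$$

**Theorem 5.** *Consider the i.i.d. model in regime (P) or (S), with $\sigma$ fixed. Let $D>0$ satisfy $\Psi(D)>D$, and let $\vartheta\in(0,1)$. There is $c_3>0$ such that every linearized method has $\|\hat x-x^*\|^2>D$ w.h.p. in each of the following cases:*

1. *$\sigma>0$ and $Q\le c_3m$;*
2. *$\sigma=0$, $\pi$ has a density, and $Q\le\min\{c_3m,(1-\vartheta)k\}$.*

**Proof.** By Theorems 2 and 4, it suffices to verify (H) for a set with $\mathbb P(x\in\mathcal X)\to1$. Choose $\epsilon>0$ with $\Psi(D)>D+3\epsilon$.

*Regime (P).* Let $\mathcal X$ be the ball of radius $2$. The minimum mean square error is continuous in the noise variance. We may therefore give the estimator the better observations $Y_i=X_i+\sqrt{v'}g_i$, where $v'<v$ is fixed and $\mathbb E\,\mathrm{Var}(X_1\mid Y_1)>\rho(D+2\epsilon)$. Put

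$$\psi(\lambda)=\mathbb E\inf_u\mathbb E\big[(1-e^{-\lambda(X_1-u)^2})/\lambda\ \big|\ Y_1\big].$$

As $\lambda\downarrow0$, the inner expectations are increasing continuous functions on the compact interval $[-\infty,\infty]$. Their minima thus increase to $\mathrm{Var}(X_1\mid Y_1)$. Fix $\lambda$ with $\psi(\lambda)\ge\rho(D+2\epsilon)$. The $X_i$ are independent given $Y$, so every estimator $f$ satisfies

$$\mathbb Ee^{-\lambda k\|x-f\|^2}\le(1-\lambda\psi(\lambda))^n\le e^{-\lambda k(D+2\epsilon)}.$$

Markov's inequality bounds the probability in (H) by $e^{-\lambda\epsilon k}$, as required.

*Regime (S).* Choose $t<\sqrt v$ with $\mathbb E[\xi^2\mathbf 1_{|\xi|\le t}]>D+3\epsilon$. Put $I=\{i:0<|X_i|\le t\}$ and

$$\mathcal X=\{x:\ \|x\|\le2,\ \|x\|_0\le2k,\ \|x_I\|^2\ge D+3\epsilon\}.$$

For an estimator $f$, let $F=\{i:|f_i|>\epsilon/(4t\sqrt k)\}$. On the event in (H) we have $\|f\|\le4$, so $|F|\le Ck$. Summing the error over $I\setminus F$ gives

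$$D+\epsilon\ge D+3\epsilon-t^2|I\cap F|/k-\epsilon.$$

Hence $|I\cap F|\ge2w$, where $w=\epsilon k/(2t^2)$.

Rescale the observations as $Y_i=\mu X_i+g_i$. For some fixed $\eta\in(0,1/2)$ and all large $n$, $\mu t\le(1-2\eta)\sqrt{2L}$. Call $i$ *large* if $|Y_i|>(1-\eta)\sqrt{2L}$. The number of large indices in $I$ is a sum of independent indicators with mean at most $2ke^{-\eta^2L}$. For an index that is not large,

$$\mathbb P(X_i\ne0\mid Y)\le\frac k{n-k}e^{Y_i^2/2}\le2e^{-\eta L}.$$

Given $Y$ with $|F|\le Ck$, the number of such indices in $I\cap F$ is a sum of independent indicators with mean at most $2Cke^{-\eta L}$.

One of the two counts must reach $w$. A sum of independent indicators with mean $\mu_0$ does so with probability at most $(e\mu_0/w)^w$. Both bounds are $e^{-\Omega(kL)}=e^{-\Omega(m)}$. ∎

**Remark 6.** In regime (P) the error bound is sharp. Let $D_*(\alpha)=\sup\{D>0:\Psi(D)>D\}$, with $\sup\emptyset=0$, and let $\bar D(\alpha)$ be the largest fixed point of $\Psi$. Strict monotonicity of the minimum mean square error gives $D_*(\alpha)\le\bar D(\alpha)\le D_*(\alpha')$ for $\alpha'<\alpha$. So the two agree for all but countably many $\alpha$.

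By Bayati and Montanari (2011), AMP with Lipschitz approximations of the Bayes denoiser follows $D_{t+1}=\Psi(D_t)$, $D_0=1$, arbitrarily closely. For these $\alpha$, and under the assumptions of Theorem 5, every error level above $\bar D$ costs $O(1)$ products and every positive level below it costs $\Theta(n)$.

In regime (S) with $\sigma>0$, Theorem 5 also covers pursuits that use $O(k)$ products, since $k=o(m)$.

## 4 LADMP for Signal Representation

### 4.1 The Algorithm

Let $\sigma=0$ and $r=\mathbf c-Ax$. Up to the sign of $z_2$, Wang et al. (2016) treat (1) by minimizing $\|x\|_0+\frac\mu2\|z_1+z_2\|^2$ subject to $z=(r,0)$, while increasing $\mu$. We take their parameters to be $\beta=41\mu$, $\eta^3=\mu$ and $\eta^1=\mu/\tau$. With $\theta=\sqrt{2/(\tau\mu)}$, one iteration is

$$\begin{aligned}
q&=-\big(p_1+\beta(z_1-r)\big)/\mu,\qquad x^+=H_{\tau\theta}(x+\tau A^\top q),\\
z^+&=\arg\min_{z'}\ \tfrac\mu2\|z_1'+z_2'\|^2+\tfrac\beta2\|z'-(r^+,0)+p/\beta\|^2+\tfrac\mu2\|z'-z\|^2,\\
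p^+&=p+\beta\big(z^+-(r^+,0)\big).
\end{aligned} \tag{8}$$

Here $H_t$ sets to zero the entries of modulus at most $t$. An iteration uses two products.

> **Algorithm 1** (LADMP for problem (1)). Fix $\nu\in(1,2]$, $\tau>0$ and $N\ge1$.
>
> Start from $x=0$, $z=(\mathbf c,0)$, $\mu=2/(\tau\|\mathbf c\|^2)$ and $p=-\mu(\mathbf c,\mathbf c)$.
>
> In stage $s=0,1,\dots$, perform $N$ iterations (8), and then replace $\mu$ by $\nu\mu$.

Stage $s$ has threshold $\theta_s=\nu^{-s/2}\|\mathbf c\|$. Superscripts $l=0,\dots,N$ index the iterates within a stage.

We depart from the original in two ways. The inner loop has fixed length, and we do not require $\eta^1>\beta\|A\|^2$. The analysis permits that requirement, but it forces a smaller $\tau$ and so a larger $N$.

### 4.2 Convergence Analysis

We first show that $q$ follows the residual closely.

**Lemma 7.** *There are absolute constants $C_0$ and $\varrho<1$, scalars $\upsilon^l$, and numbers $\zeta^l\ge0$ such that, in each stage,*

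$$\|q^l-\upsilon^lr^l\|\le\zeta^l,\qquad|\upsilon^l-1|\le C_0(\nu-1)\varrho^l,\qquad\zeta^{l+1}\le\varrho\zeta^l+C_0\|r^{l+1}-r^l\|.$$

*Initially $\zeta=0$, and $\zeta$ does not increase between stages.*

**Proof.** Put $\tilde p=p/\mu$. In each of the $m$ coordinates, $Y=(z_1,z_2,\tilde p_1,\tilde p_2)$ obeys a fixed recursion $Y^+=MY+r^+f$. For $r^+=0$ it reads

$$z^+-z=-(z_1^++z_2^+)(1,1)-\tilde p^+,\qquad\tilde p^+-\tilde p=41z^+.$$

In the norm $|Y|^2=|z|^2+|\tilde p|^2/41$, this gives $|Y^+|^2+|Y^+-Y|^2\le|Y|^2$. Also, $Y^+=Y$ forces $Y=0$. Hence $\varrho=\|M\|<1$.

For constant input $1$, the fixed point is $\phi^*=(1,0,-1,-1)$, and there $q=1$. A change of stage multiplies $Y$ by $\Gamma=\mathrm{diag}(1,1,1/\nu,1/\nu)$. Let $\phi$ be the response to constant input $1$, started at $\phi^*$ and including these changes. Then $|\phi^l-\phi^*|\le C(\nu-1)\varrho^l$.

The deviation $\Xi=Y-\phi\otimes r$ starts at zero. It satisfies $\Xi^+=M(\Xi-\phi\otimes(r^+-r))$ and is multiplied by $\Gamma$ between stages. Since $q$ is a fixed linear function of $(Y,r)$, a constant multiple of the norm of $\Xi$ serves as $\zeta$. ∎

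Fix $\epsilon\in(0,1]$ and $\kappa\in[0,2]$. Let $x^*\neq0$ be deterministic with support $T$, and assume

$$|T|\le2k,\qquad\Sigma(t):=\sum_{|x_i^*|\le t}(x_i^*)^2\le\kappa kt^2\quad\text{for all }t>0. \tag{9}$$

A ratio of this kind also governs the sequential detector of Fletcher, Rangan, and Goyal (2012).

**Lemma 8.** *There are $\delta,\nu,T_0,\tau_0,C'$, depending only on $\epsilon$, with the following property. Assume (9), $k\ge4/\epsilon$, $\tau\le\tau_0$ and $N=\lceil T_0/\tau\rceil$. Let $U\supseteq T$ be an index set with $|U|\le3k$ and $\|A_U^\top A_U-I\|\le\delta$. Run Algorithm 1 using only the columns in $U$, and let $R_s=\max_{l<N}\|q^l\|$ in stage $s$. Then, for all $s$,*

$$\|x_s^0-x^*\|^2\le5k\theta_s^2,\qquad R_s^2\le(\kappa+\epsilon/2)k\theta_s^2,\qquad\sum_sR_s^2/\theta_s^2\le C'k.$$

*Moreover, the polygon through $q^0,\dots,q^{N-1}$ in stage $s$ has length at most $C'\sqrt k\,\theta_s$.*

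**Proof.** Take $\delta$ small, and $\nu\in(1,1+\delta]$ with $C_0(\nu-1)\le\delta$. Put

$$K=\max\{1/\delta,\,2/(1-\varrho)\},\qquad\Phi=\|r\|^2+K\zeta^2,\qquad h=x^*-x.$$

Then $\|h\|^2\le2\Phi$ and $\|q\|^2\le(1+4\delta)\Phi$, and $\Phi$ does not increase between stages. Constants $C$ depend only on $\delta$. We choose $T_0$ large and $\tau_0$ small after $\delta$.

*Step 1: descent.* For one iteration, put $g=A_U^\top q$, $d=x^+-x$, $\Pi=\langle g,d\rangle$ and $S=\mathrm{supp}\,x\cup\mathrm{supp}\,x^+$. Then $|g_i|\le\theta$ off $S$, and

$$\Pi\ge\tfrac\tau2\|g_S\|^2,\qquad\|d\|^2\le2\tau\Pi+\tau^2\theta^2(\|x\|_0-\|x^+\|_0). \tag{10}$$

For the first inequality, $d_i=\tau g_i$ if $x_i^+\ne0$. If an entry is deleted, then $(x_i+\tau g_i)^2\le\tau^2\theta^2\le x_i^2$, so $g_id_i\ge\tau g_i^2/2$. The second inequality compares $x^+$ with $x$ in the proximal problem that defines hard thresholding.

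Lemma 7 gives

$$\|r^+\|^2\le\|r\|^2-\tfrac43\Pi+\zeta^2+5\|Ad\|^2,\qquad(\zeta^+)^2\le\varrho\zeta^2+C\|Ad\|^2.$$

With (10) and small $\tau$, it follows that

$$\Phi^++\Pi+\zeta^2\le\Phi+C\tau^2\theta^2(\|x\|_0-\|x^+\|_0).$$

Let $l\le l'$ lie in one stage. An index that is active at $l$ and inactive at $l'$ satisfies either $|h_i^{l'}|>\theta$, or both $|x_i^*|\le\theta$ and $\tau\theta\le|h_i^l|+|x_i^*|$. Thus

$$\tau^2\theta^2(\|x^l\|_0-\|x^{l'}\|_0)\le\min\{3\tau^2k\theta^2,\ 2\|h^l\|^2+2\Sigma(\theta)+\tau^2\|h^{l'}\|^2\}.$$

Summing the descent inequality and absorbing the last term gives

$$\Phi^{l'}+\sum_{l\le j<l'}\big(\Pi^j+(\zeta^j)^2\big)\le\min\{\Phi^l+C\tau^2k\theta^2,\ C(\Phi^l+\Sigma(\theta))\}. \tag{11}$$

*Step 2: an almost stationary iterate.* Put $B=\Phi^0+\Sigma(\theta)$. By (10) and (11), some iteration $l<N$ has $\|g_S\|^2+\zeta^2\le CB/T_0$. At this iteration, as at any other, $\|g-h\|\le3\delta\|h\|+2\zeta$.

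Let $t=\theta/(1-\sqrt\delta)$ and $I=\{i\in U\setminus S:|x_i^*|\le t\}$. Then $\|h_I\|^2\le\Sigma(t)$. Outside $I\cup S$ we have $|h_i-g_i|\ge\sqrt\delta|h_i|$. Consequently $\sqrt\delta\|h_{U\setminus I}\|\le\|g-h\|+\|g_S\|$, and

$$(1-3\sqrt\delta)\|h\|\le\sqrt{\Sigma(t)}+C\sqrt{B/T_0}.$$

With an absolute implied constant, this yields

$$\Phi^l\le(1+O(\sqrt\delta))\Sigma(t)+CB/T_0. \tag{12}$$

*Step 3: induction over stages.* We claim that $\Phi_s^0\le(\kappa+\epsilon/4)k\theta_s^2$. This holds for $s=0$, because $\Phi_0^0=\theta_0^2$. If it holds for $s$, then $B_s\le5k\theta_s^2$. By (9), (12) and the first bound in (11),

$$\Phi_{s+1}^0\le\big[(1+O(\sqrt\delta))\kappa+C/T_0+C\tau^2\big]\,\nu k\theta_{s+1}^2.$$

Our choice of parameters closes the induction. Together with (11), this proves the first two assertions.

Using the second bound in (11) instead gives $\Phi_{s+1}^0\le C\Sigma(t_s)+\Phi_s^0/4$ for large $T_0$. Each nonzero entry of $x^*$ contributes at most $\nu/(\nu-1)$ to $\sum_s\Sigma(t_s)/t_s^2$. Hence $\sum_sB_s/\theta_s^2=O(k)$. Since $R_s^2\le CB_s$, the third assertion follows.

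Finally, (10) and (11) give $\sum_l\|d^l\|^2\le C\tau k\theta_s^2$. By Cauchy–Schwarz, $\sum_l\|r^{l+1}-r^l\|=O(\sqrt k\,\theta_s)$. By Lemma 7, the same bound holds for $\sum_l\zeta^l$ and for $\sum_l|\upsilon^l-1|\,\|r^l\|$. These three sums control the length of the polygon. ∎

**Theorem 9.** *Let $k\to\infty$ and $k/n\to0$. Assume $\sigma=0$, (9), and $m\ge2(\kappa+\epsilon)k\log(n/k)$. With the parameters of Lemma 8, w.h.p. Algorithm 1 satisfies*

$$\|x_s^0-x^*\|^2\le5k\nu^{-s}\|\mathbf c\|^2\quad\text{for all }s\ge0.$$

**Proof.** There are $e^{o(m)}$ index sets $F$ with $|F|\le k/L^2$, and $k=o(m)$. By F1, w.h.p. Lemma 8 applies to $U=T\cup F$ for all of them. It remains to show that at most $k/L^2$ indices outside $T$ ever enter the support.

*Step 1: the chance that a fresh column enters.* An inactive column $a$ enters exactly when $|\langle a,q\rangle|>\theta$. Fix a run satisfying the conclusions of Lemma 8, and let $a\sim N(0,I/m)$ be independent of it. For a stage with $R=R_s>0$, put $y=\sqrt m\,\theta_s/R$ and $\lambda=m\theta_s/R^2$. Parametrize the polygon by arc length and let $f=e^{\lambda\langle a,q\rangle}$. Gaussian integration gives

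$$\mathbb Ef\le e^{y^2/2},\qquad\mathbb E|f'|\le e^{y^2/2}(y+y^2)/R.$$

The polygon has length at most $C'yR$, and $\max f\le f(0)+\int|f'|$. By Markov's inequality and symmetry, the probability of entry in this stage is at most

$$2\big(1+C'(y^2+y^3)\big)e^{-y^2/2}.$$

Lemma 8 gives $y_s^2\ge2(1+\epsilon/5)L$ and $\sum_sy_s^{-2}\le C'k/m\le1$. For large $L$, the last display is at most $y_s^{-2}\gamma_0$, where $\gamma_0=e^{-(1+\epsilon/6)L}$. So the probability of entry during the whole run is at most $\gamma_0$.

*Step 2: leaving out one column.* In the actual run, let $\mathcal Q_j$ be the set of vectors that pass the entry test at one of the first $j$ iterations. Call $i\notin T$ *early* if it first enters at an iteration $j$ at which $\mathcal Q_j$ has $N(0,I/m)$-measure at most $\gamma_0$.

Until $i$ enters, the run agrees with the run in which column $i$ is deleted. That second run is independent of column $i$. Its sets $\mathcal Q_j$ increase, so the union of those with measure at most $\gamma_0$ also has measure at most $\gamma_0$. Hence $\mathbb P(i\text{ is early})\le\gamma_0$. Since $n\gamma_0=ke^{-\epsilon L/6}$, w.h.p. at most $k/L^2$ indices are early.

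*Step 3: induction over iterations.* Suppose that the set $F$ of indices outside $T$ that entered before iteration $j$ consists of early indices. Through the entry test of iteration $j$, the run agrees with the run on $T\cup F$. By Step 1, $\mathcal Q_j$ has measure at most $\gamma_0$. So any new index outside $T$ that enters at iteration $j$ is early too.

Thus all such indices are early, and Lemma 8 applies to the whole run. ∎

### 4.3 The Sharp Transition

Define

$$\kappa_\pi=\sup_{t>0}\ t^{-2}\,\mathbb E[\xi^2\mathbf 1_{|\xi|\le t}]\in(0,1].$$

**Corollary 10.** *Consider the i.i.d. model in regime (S), with $\sigma=0$ and $\pi$ having a density.*

1. *If $\alpha>\kappa_\pi$, then w.h.p., for every $\varepsilon\in(0,1)$, Algorithm 1 comes within distance $\varepsilon$ of $x^*$ using $O(\log(k/\varepsilon))$ products. Its parameters depend only on a lower bound for $\alpha-\kappa_\pi$.*
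2. *If $\alpha<\kappa_\pi$, there is $D>0$ such that, for each fixed $\vartheta\in(0,1)$, every linearized method with at most $(1-\vartheta)k$ products has $\|\hat x-x^*\|^2>D$ w.h.p.*
3. *For every $\alpha>0$ and fixed $\vartheta>0$, w.h.p. $x^*$ is the unique solution of (1), and exhaustive search finds it using at most $(1+\vartheta)k$ products.*

**Proof.** The functions $u\mapsto(u/t)^2\mathbf 1_{0\le u\le t}$ have total variation $2$. By the Glivenko–Cantelli theorem, $\sup_t\Sigma(t)/(kt^2)\to\kappa_\pi$ in probability. Take $0<\epsilon\le\min\{1,(\alpha-\kappa_\pi)/3\}$, and apply Theorem 9 conditionally on $x^*$, with $\kappa=\kappa_\pi+\epsilon$ and $\tau=\tau_0$. Since $\|\mathbf c\|\to1$ in probability, part 1 follows.

For part 2, choose $t$ with $\mathbb E[\xi^2\mathbf 1_{|\xi|<t}]>\alpha t^2$. Then $D=\alpha t^2$ satisfies $\Psi(D)>D$. Apply Theorem 5, noting that $k=o(m)$.

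For part 3, read $\lfloor(1+\vartheta)k\rfloor$ rows. W.h.p. this exceeds $|T|$. Almost surely, the corresponding part of $\mathbf c$ lies in the span of no set of at most $|T|$ shortened columns other than $T$, and the columns in $T$ are independent. So $x^*$ is the unique sparsest solution of these equations. ∎

**Remark 11.** Amplitudes uniform on $[0,b]$ or $[-b,b]$ give $\kappa_\pi=1/3$. Gaussian amplitudes give $\kappa_\pi=\max_s\mathbb P(\chi_3^2\le s)/s\approx0.214$. In regime (S), LADMP therefore needs about a third, respectively a fifth, of the measurements required by $\ell_1$ minimization. No other penalty, splitting or multiplier rule lowers these constants with $(1-\vartheta)k$ or fewer products.

## 5 Conclusion

For Gaussian measurements and i.i.d. signals, state evolution limits every method that accesses the matrix through products. With fixed positive noise, passing the limit costs a constant fraction of the products needed to read the matrix. In the noiseless regime $k\to\infty$, $k/n\to0$, with amplitudes having a density, LADMP with fixed inner loops converges to the global minimizer of the $\ell_0$ problem above $2\kappa_\pi k\log(n/k)$ measurements. Below that threshold, every linearized method needs asymptotically as many products as exhaustive search. The proofs rely on Gaussian conditioning, and we have not treated other matrix ensembles.
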